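\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\bH}{\mathbf H}
\newcommand{\bV}{\mathbf V}
\newcommand{\bn}{\mathbf n}
\newcommand{\bc}{\mathbf c}
\newcommand{\fD}{\mathfrak D}
\newcommand{\fL}{\mathfrak L}
\newcommand{\fa}{\mathfrak a}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\Ball}{\mathbb B}
\newcommand{\D}{\mathrm D}
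\newcommand{\e}{\mathrm e}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\title[Exact controllability under dynamic slip]{Small-time global exact controllability of Navier--Stokes flows under dynamic slip boundary conditions with surface diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Global exact controllability to every Leray--Hopf trajectory, in arbitrarily small time, is proven for the two- and three-dimensional Navier--Stokes equations under dynamic slip boundary conditions whose wall operator has order greater than one, such as a shifted Laplace--Beltrami operator. The domain is smooth and bounded, the external forces are bounded in time with values in $L^2$, and the control is a body force supported in an arbitrary nonempty open subset. Both the fluid velocity and the wall velocity are matched. For pure friction, without surface diffusion, small-time global approximate controllability is obtained. The threshold of order one is optimal for controls proportional to the initial error: in a ball, with wall operators of order at most one, such interior controls do not exist in small time.
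\end{abstract}
\maketitle

\section{Introduction}
Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a smooth bounded connected open set, with possibly disconnected boundary $\Gamma$ and outward unit normal $\bn$. For $0<t<T$, we study the controlled system
\begin{subequations}\label{nse}
\begin{align}
&\partial_ty=\nu\Delta y-(y\cdot\nabla)y+\nabla p+f+u,\qquad \diver y=0,\\
&\beta\partial_t\varphi=-\fD\varphi-\nu\fL y+g,\qquad y|_\Gamma=\varphi,\qquad\varphi\cdot\bn=0,\\
&(y,\varphi)(0)=Y_0 .
\end{align}
\end{subequations}
The state $Y=(y,\varphi)$ consists of the fluid velocity and the wall velocity, and $\nu,\beta>0$. The control $u$ is supported in a given nonempty open set $\omega\subset\Omega$. The fluid acts on the wall through
\[
\fL y=\big[(\nabla y+\varsigma\nabla y^\top)\bn\big]_{\mathbf T},\qquad \varsigma\in\{1,-1,0\},
\]
where $\nabla y=[\partial_jy_i]$ and $[\,\cdot\,]_{\mathbf T}$ is the tangential part. The three values of $\varsigma$ give the Navier, vorticity-type and Neumann conditions.

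Write $L^2_\Gamma$ and $W^{s,2}_\Gamma$ for the spaces of tangential fields on $\Gamma$. Throughout the paper,
\[
f\in L^\infty(0,T;L^2(\Omega,\R^d)),\qquad g\in L^\infty(0,T;L^2_\Gamma),
\]
and $\fD$ is a self-adjoint positive definite operator in $L^2_\Gamma$ whose domain contains the smooth tangential fields. We say that $\fD$ \emph{has order greater than one} if
\begin{equation}\label{order}
\D(\fD)\subset W^{\sigma,2}_\Gamma\quad\text{for some }\sigma>1 .
\end{equation}
Let $\alpha>0$ and let $\Delta_\partial\ge0$ be the Laplace--Beltrami (Hodge) operator on tangential fields. Then \eqref{order} holds for $\fD=\alpha+\alpha'\Delta_\partial$, however small $\alpha'>0$ is. It fails for pure friction, $\fD=\alpha$.

\subsection{Controllability to a reference trajectory}
Let $\widehat Y$ solve the equations with $u=0$. Priyasad and Rodrigues~\cite{PR} showed that, if $\widehat y$ is bounded in $W^{1,2}$, an explicit finite-dimensional feedback makes the energy of $Y-\widehat Y$ decay like $\e^{-\alpha t/\beta}$, where $\alpha$ is the lower bound of $\fD$. Their actuators are spread over a fine partition of all of $\Omega$, and their rate is the one at which the wall relaxes by itself.

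This raises the question of whether the wall, which is not actuated, limits how fast a trajectory can be reached. We ask for the strongest form of tracking: given any $Y_0$, any $\omega$ and any $T>0$, find $u$ such that
\begin{equation}\label{goal}
y(T)=\widehat y(T)\qquad\text{and}\qquad\varphi(T)=\widehat\varphi(T).
\end{equation}
We prove that this is possible under \eqref{order}. Unlike those of~\cite{PR}, our controls are open-loop and are not confined to a finite-dimensional space.

\subsection{On the literature}
For the modeling and solvability of dynamic slip flows, see~\cite{ABM}. Under static boundary conditions, local stabilization to time-dependent trajectories goes back to~\cite{BRS}, and local exact controllability is proven in~\cite{FGIP,Gue}. The global problem was raised by J.-L.~Lions. For static Navier conditions it was treated in~\cite{Cor,CMS}. For no-slip walls it was recently solved in~\cite{noslip} and by Liao, L\"u, Wang and Zhang~\cite{LLWZ}, through the construction of oscillating boundary layers. Applications to semiglobal stabilization are given in~\cite{HHLZ}.

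Under dynamic boundary conditions, null controllability is known for the heat equation with surface diffusion~\cite{MMS}, and for a planar Stokes system coupled with a heat equation on a flat wall~\cite{BT}. We are not aware of a published exact controllability result for \eqref{nse} in a general domain, even a local one.

\subsection{Contents}
The results are stated in Section~\ref{S:res}. Sections~\ref{S:set} and~\ref{S:ex} contain the functional setting and the required solvability properties. Global approximate controllability is proven in Section~\ref{S:app} and an observability inequality in Section~\ref{S:obs}. They are combined in Section~\ref{S:con}, where the optimality of the threshold is also shown. The regularity assumption used along the way is verified in Section~\ref{S:sat}.

\section{Controllability of Navier--Stokes equations with dynamic boundary conditions}\label{S:res}

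\subsection{Background and motivation}
The following heuristic explains \eqref{order}. If $\fD$ has order $\sigma<2$, a wall oscillation of frequency $n$ decays in time at a rate comparable to $n+n^\sigma$. It enters the fluid only to a depth $1/n$, so its amplitude in $\omega\Subset\Omega$ is $\e^{-cn}$. Dissipation compensates for this in every positive time only if $\sigma>1$.

\subsection{Novel contributions and technical approach}
The proof has a global part and a local part.

In the global part we use an idea of~\cite{noslip}, also described in~\cite[Sect.~2]{HHLZ}. Rapidly alternating potential flows produce a drift, which carries a compactly supported velocity increment out of the control region. The new point is to do this \emph{without creating a boundary layer}. We enlarge the control region by one small ball at a time, in the manner of the saturation arguments of~\cite{AS}. At each step the drift is generated by multipoles of high order, with weights taken from a Bernstein polynomial. Their far field is so small that it can be cut off. The far field of the displaced vorticity is cancelled by matching its moments. All fast motions then have compact support in $\Omega$.

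In the local part we apply Carleman estimates to the vorticity and the velocity, and treat the wall by regularity estimates, as is done for no-slip walls in~\cite{IPY}. The new point is that interior estimates suffice. With Carleman parameter $\tau$ they reach to a distance of about $1/\tau$ from the wall, and \eqref{order} forces the wall velocity to be visible at a larger depth.

\subsection{Main results}
The energy space $\bH$, the space $\bV$ of states with finite dissipation, and the notions of solution are defined in Section~\ref{S:set}.

\begin{theorem}\label{T:main}
Assume \eqref{order}. Let $T>0$, let $\omega\subset\Omega$ be nonempty and open, let $Y_0\in\bH$, and let $\widehat Y$ be any Leray--Hopf solution on $[0,T]$ with $u=0$. Then there exist $u\in L^2((0,T)\times\omega,\R^d)$ and a Leray--Hopf solution $Y$ of \eqref{nse} satisfying \eqref{goal}. If $Y_0\in\bV$ and $\widehat Y$ is strong, then $Y$ can be taken strong.
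\end{theorem}

The global part of the proof also covers pure friction.

\begin{theorem}\label{T:app}
Assume that either \eqref{order} holds or $\fD=\alpha>0$. For every $T>0$, every nonempty open $\omega\subset\Omega$ and every $Y_0\in\bV$, the states $Y(T)$ reached by strong solutions of \eqref{nse} with $u\in C_c^\infty((0,T)\times\omega,\R^d)$ are dense in $\bV$.
\end{theorem}

Near the target the control is proportional to the error.

\begin{theorem}\label{T:loc}
Assume \eqref{order} with $1<\sigma\le\frac32$, and let $0<\delta<\sigma-1$. Let $\widehat Y$ be a strong solution on $[0,T_0]$, $T_0\le1$, with $u=0$ and $\widehat y\in L^\infty((0,T_0)\times\Omega)$. There is $C>0$ such that, if $0<T\le T_0$ and $|Y_0-\widehat Y(0)|_\bV\le\exp(-CT^{-1/\delta})$, then a strong solution achieves \eqref{goal} with
\[
\|u\|_{L^2((0,T)\times\omega)}\le\exp(CT^{-1/\delta})\,|Y_0-\widehat Y(0)|_\bV .
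\]
\end{theorem}

The last result shows that Theorem~\ref{T:loc} fails for $\sigma\le1$, and also for $\delta>\sigma-1>0$.

\begin{theorem}\label{T:sharp}
Let $\Omega$ be the unit ball, $\omega\Subset\Omega$, $f=g=0$, and $\fD=\alpha(1+\Delta_\partial)^{\sigma/2}$ with $0\le\sigma<2$. Let $\mathcal C(T)\in[0,\infty]$ be the infimum of the constants $C$ such that every sufficiently small $Y_0\in\bV$ can be steered to zero at time $T$, along a Leray--Hopf solution, with $\|u\|_{L^2((0,T)\times\omega)}\le C|Y_0|_\bV$. There is $c>0$ such that, for all small $T$,
\[
\mathcal C(T)=\infty\quad\text{if }\sigma\le1,\qquad\mathcal C(T)\ge\exp(cT^{-1/(\sigma-1)})\quad\text{if }\sigma>1 .
\]
\end{theorem}

\section{Mathematical setting}\label{S:set}
Let $H$ be the space of solenoidal fields in $L^2(\Omega,\R^d)$ that are tangent to $\Gamma$. Let $\Pi$ be the orthogonal projection onto $H$, and let $V=H\cap W^{1,2}$. On $V$ we consider the symmetric nonnegative form
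\begin{equation}\label{a0}
\fa_0(y,z)=\int_\Omega(\nabla y+\varsigma\nabla y^\top):\nabla z=\int_\Omega\nabla y:\nabla z-\varsigma\int_\Gamma y\cdot(\nabla\bn)z .
\end{equation}
If $y\in V\cap W^{2,2}$, then $\fa_0(y,z)=-(\Delta y,z)_{L^2}+(\fL y,z)_{L^2_\Gamma}$. We set
\begin{align*}
\bH&=H\times L^2_\Gamma,&|(y,\varphi)|_\bH^2&=|y|_{L^2}^2+\beta|\varphi|_{L^2_\Gamma}^2,\\
\bV&=\{(y,\varphi)\in V\times\D(\fD^{1/2})\mid y|_\Gamma=\varphi\},&|(y,\varphi)|_\bV^2&=\nu\fa_0(y,y)+|\fD^{1/2}\varphi|_{L^2_\Gamma}^2 .
\end{align*}
The first components of states $Y,W,Z$ are denoted by $y,w,z$. By \eqref{a0}, $|y|_{W^{1,2}}\le C|Y|_\bV$. Hence $\bV$ is a Hilbert space, compactly embedded in $\bH$. It is dense in $\bH$, because it contains $(c,0)$ for every solenoidal $c\in C_c^\infty(\Omega,\R^d)$, and every smooth tangential field has a smooth solenoidal extension. We write $\cP u=(\Pi u,0)$.

\subsection{The extended Stokes operator}
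Let $A$ be the positive self-adjoint operator in $\bH$ defined by the scalar product of $\bV$, and let $\bH_s=\D(A^{s/2})$, $\bH_{-s}=\bH_s'$. The following is required in Sections~\ref{S:ex}--\ref{S:obs}.

\begin{assumption}\label{ass}
For some $\sigma\in[1,\frac32]$, we have $|y|_{W^{\sigma+1/2,2}(\Omega)}\le C|AY|_\bH$ for all $Y\in\D(A)$.
\end{assumption}

We show in Section~\ref{S:sat} that it holds with $\sigma>1$ under \eqref{order}, and with $\sigma=1$ when $\fD=\alpha$.

By the Green formula, if $k\in V\cap W^{2,2}$ vanishes on $\Gamma$, then
\begin{equation}\label{Ak}
(k,0)\in\D(A),\qquad A(k,0)=(-\nu\Pi\Delta k,\ \nu\beta^{-1}\fL k).
\end{equation}

\begin{lemma}\label{L:int}
For $W\in\D(A)$, the first component of $AW$ is $-\nu\Delta w+\nabla\pi$ with $\pi$ harmonic. For every $Q\Subset\Omega$ and $\epsilon>0$,
\[
|w|_{W^{2,2}(Q)}\le C|AW|_\bH,\qquad|\nabla\pi|_{L^2(Q)}\le\epsilon|AW|_\bH+C_\epsilon|W|_\bH .
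\]
\end{lemma}
\begin{proof}
Testing with compactly supported solenoidal fields gives a pressure with zero mean and $|\pi|_{L^2}\le C|AW|_\bH$. Taking the divergence shows that it is harmonic. The first bound is interior regularity for $\Delta$. The second follows from Ehrling's lemma, since $W\mapsto\nabla\pi$ is compact from $\D(A)$ into $L^2(Q)$.
\end{proof}

\subsection{The convection term}
Let $B(Y,Z)=\cP((y\cdot\nabla)z)$. For a bounded interval $I$, let $\cW(I)=L^2(I;\D(A))\cap W^{1,2}(I;\bH)$, with
\[
\|Y\|_\cW=\sup_I|Y|_\bV+\|AY\|_{L^2(I;\bH)}+\|\dot Y\|_{L^2(I;\bH)},\qquad[Y]:=\|Y\|_{L^4(I;\bH_{3/2})}\le\|Y\|_\cW .
\]
By interpolation, $Y\mapsto y$ is bounded from $\bH_{1/2}$ into $L^3$, and
\begin{equation}\label{interp}
|y|_{W^{1+s(\sigma-1/2),2}}\le C|Y|_{\bH_{1+s}},\qquad0\le s\le1 .
\end{equation}
Since $W^{5/4,2}\subset L^{12}\cap W^{1,12/5}$, we obtain, with constants independent of $I$,
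\begin{equation}\label{bil}
|B(Y,Z)|_{\bH_{-1/2}}\le C|Y|_\bV|Z|_\bV,\qquad\big\||y|\,(|z|+|\nabla z|)\big\|_{L^2(I\times\Omega)}\le C[Y][Z].
\end{equation}

\subsection{Evolutionary extended system}
With $F=(\Pi f,\beta^{-1}g)$, system \eqref{nse} reads
\begin{equation}\label{evol}
\dot Y+AY+B(Y,Y)=F+\cP u .
\end{equation}
In intermediate steps we allow any $u\in L^2(I\times\Omega)$. A solution is \emph{strong} if it belongs to $\cW(I)$. A \emph{Leray--Hopf solution} is a weakly continuous $\bH$-valued solution in $L^2(I;\bV)$ such that
\[
|Y(t)|_\bH^2+2\int_s^t|Y|_\bV^2\le|Y(s)|_\bH^2+2\int_s^t(F+\cP u,Y)_\bH\qquad\text{for all }t\ge s,
\]
both when $s$ is the initial time and for almost every $s$.

\section{Existence of solutions}\label{S:ex}
Leray--Hopf solutions exist for all data in $\bH$, by the Galerkin method; see~\cite[Sect.~4]{PR}. A strong solution is the only Leray--Hopf solution with its data. Indeed, the classical weak--strong argument~\cite[Ch.~3]{Tem} uses only \eqref{bil} and $\langle B(Y,Z),Z\rangle=0$. We shall need three further facts.

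\begin{lemma}\label{L:cauchy}
Every initial state in $\bV$ generates a strong solution on some interval. Let $\widehat Y$ be a strong solution on $I$, and put $LW=B(\widehat Y,W)+B(W,\widehat Y)$. There is $C$ with the following property on every subinterval $[s,t]\subset I$. If $\mathsf d=|W_0|_\bV+\|G\|_{L^2(s,t;\bH)}$, the linear problem
\begin{equation}\label{lin}
\dot W+AW+LW=G,\qquad W(s)=W_0,
\end{equation}
has a unique solution, and $\|W\|_\cW\le C\mathsf d$. If $\mathsf d\le C^{-1}$, the problem with $B(W,W)$ added on the left has a solution within $C\mathsf d^2$ of the linear one in $\cW$.
\end{lemma}
\begin{proof}
The estimate holds when $L=0$, by testing with $AW$. On a short interval, the corresponding solution has small $[\,\cdot\,]$. Thus \eqref{bil} and a contraction give local existence. For \eqref{lin}, divide $I$ into finitely many intervals on which $[\widehat Y]$ is small, and treat $L$ as a perturbation. The last assertion follows from \eqref{bil} and another contraction.
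\end{proof}

In particular, strong solutions persist under small changes of the data and depend continuously on them.

\begin{lemma}\label{L:bdd}
Let $\sigma>1$ in Assumption~\ref{ass}. If $\widehat Y$ is strong on $[s,t]$ with $u=0$, then $\widehat y\in L^\infty((s',t)\times\Omega)$ for every $s'\in(s,t)$.
\end{lemma}
\begin{proof}
By \eqref{bil}, $B(\widehat Y,\widehat Y)$ is bounded in $\bH_{-1/2}$. Duhamel's formula bounds $\widehat Y$ in $\bH_a$ for all $a<\frac32$, away from the initial time. As $\sigma>1$, \eqref{interp} bounds $\widehat y$ in $W^{5/4,2}$, so $B(\widehat Y,\widehat Y)$ is bounded in $\bH$. A second application bounds $\widehat Y$ in $\bH_a$ for all $a<2$. Hence $\widehat y$ is bounded in $W^{b,2}\subset L^\infty$ for some $b>\frac32$.
\end{proof}

The third fact allows the Laplacian to be deformed inside $\Omega$, arbitrarily fast in time.

\begin{lemma}\label{L:def}
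Let $\Lambda(t)=\sum a^{ij}(t,x)\partial_i\partial_j+\Lambda_1(t)$ coincide with $\Delta$ outside a compact set $Q\subset\Omega$. Suppose that the scalar coefficients $a^{ij}=a^{ji}$ are uniformly elliptic and belong to $L^\infty_tW^{1,\infty}_x$, and that $\Lambda_1$ is a matrix operator of order one with bounded coefficients. For $0<\varepsilon\le1$, the problem
\[
\dot W+AW+\nu\cP(\Delta-\Lambda)w=G,\qquad W(0)=0,
\]
has a unique solution in $\cW(0,\varepsilon)$, and $\|W\|_\cW\le C\|G\|_{L^2(0,\varepsilon;\bH)}$. The constant is independent of $\varepsilon$, and depends on $\Lambda$ only through $Q$ and the stated bounds.
\end{lemma}
\begin{proof}
Take $\chi\in C_c^\infty(\Omega,[0,1])$ equal to $1$ on $Q$, and let $b=-\nu\Delta w+\nabla\pi$ be the first component of $AW$. Then
\[
(AW+\nu\cP(\Delta-\Lambda)w,AW)_\bH=|AW|_\bH^2-|\chi b|_{L^2}^2+\int_\Omega\chi^2(\nabla\pi-\nu\Lambda w)\cdot(\nabla\pi-\nu\Delta w).
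\]
Two integrations by parts give the classical inequality
\[
\int_\Omega\chi^2\Lambda w\cdot\Delta w\ge\sum_{i,j,k}\int_\Omega\chi^2a^{ij}\partial_i\partial_kw\cdot\partial_j\partial_kw-C|\chi\nabla^2w|_{L^2}|w|_{W^{1,2}} .
\]
So the integral in the first identity is at least $c|\chi b|_{L^2}^2-C|\chi\nabla\pi|_{L^2}^2-C|W|_\bV^2$, with $0<c<1$. By Lemma~\ref{L:int}, the whole expression is at least $\frac c2|AW|_\bH^2-C|W|_\bV^2$. Testing the equation with $AW$ gives the a priori estimate. It is uniform along the segment from $\Delta$ to $\Lambda$, so the method of continuity gives existence.
\end{proof}

\section{Global approximate controllability}\label{S:app}
The main result of this section is the following.

\begin{theorem}\label{T:appgen}
Let Assumption~\ref{ass} hold, and let $0\le s<t\le T$ and $Y_0\in\bV$. The values $Y(t)$ of the strong solutions of \eqref{evol} with $Y(s)=Y_0$ and $u\in C_c^\infty((s,t)\times\omega,\R^d)$ are dense in $\bV$.
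\end{theorem}

It is proven in Section~\ref{sS:app}, after three lemmas. We write $\Ball(x,r)$ for open balls and $\Ball_r=\Ball(0,r)$. For a matrix field, $(\diver M)_i=\sum_j\partial_jM_{ij}$; this field is solenoidal if $M$ is antisymmetric.

We shall use the following standard operation. Let $v$ be smooth and solenoidal on a closed spherical shell, with zero flux through the spheres. Let $\chi$ be a cut-off function equal to $1$ on one side of the shell and $0$ on the other, with $\nabla\chi$ supported inside the shell. Then $\chi v-\mathcal B(\nabla\chi\cdot v)$ is solenoidal, where $\mathcal B$ is the Bogovskii operator of the shell. This operator preserves compact support and is bounded in all Sobolev norms~\cite[Sect.~III.3]{Gal}. We call this \emph{cutting off $v$ across the shell}.

\subsection{An almost irrotational flow with compact support}

\begin{lemma}\label{L:flow}
There exist $K>10$, $\varrho\in(0,1)$, $C>0$ and a sequence $\varepsilon\to0$ with the following property. For each $\varepsilon$ there is a smooth solenoidal field $U$, supported in $(0,\varepsilon)\times\overline\Ball_K$, with flow $\Phi_t$, $\Phi_0=\id$, such that:
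\begin{enumerate}
\item[(i)] $\Phi_\varepsilon=\id$, $|\Phi_t^{\pm1}-\id|_{C^3}\le C$ and $|U(t)|_{C^2}\le\varepsilon^{-2}$;
\item[(ii)] $\Phi_t(\Ball(3e_1,\varrho))\subset\Ball(-3e_1,1)$ for $\varepsilon/3\le t\le2\varepsilon/3$;
\item[(iii)] $U=\nabla q_0+J_0+E_0$ on $\R^d$, with smooth terms, where $J_0(t)$ is supported in $\overline\Ball_2$ and $|E_0(t)|_{C^2}+|\partial_tE_0(t)|_{C^0}\le\varepsilon^3$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: a half-turn.} Write $x_1+ix_2=\rho\e^{i\theta}$ and $\xi=\rho^2|x|^{-4}$, so that $0\le\xi\le1$ for $|x|\ge1$. Let $\chi$ be smooth, equal to $0$ on $\Ball_1$ and to $1$ outside $\Ball_2$. Given $b\in C^\infty([0,1])$ vanishing on $[0,\frac1{16}]$, set
\[
G=|x|^{4-2d}b(\xi),\qquad M=\nabla\theta\otimes\nabla G-\nabla G\otimes\nabla\theta,\qquad X=\diver(\chi M).
\]
The field $X$ is smooth, solenoidal and supported in $\overline\Ball_4$. Since $G$ does not depend on $\theta$,
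\[
X=(\Delta G-2\rho^{-1}\partial_\rho G)\nabla\theta\qquad\text{for }|x|>2 .
\]
On the circle $|x|=\rho=3$ we have $\xi=\frac19$ and $\nabla\xi\ne0$. We fix $b$ with $b(\frac19)=b'(\frac19)=0$, and with $b''(\frac19)$ chosen so that the angular velocity on this circle is $\pi$. The time-one map of $X$ sends $3e_1$ to $-3e_1$. It therefore sends some ball $\Ball(3e_1,\varrho)$ into $\Ball(-3e_1,\frac12)$.

\emph{Step 2: multipoles.} The Bernstein polynomials
\[
b_N(\xi)=\sum_{j=0}^Nb(\tfrac jN)\binom Nj\xi^j(1-\xi)^{N-j}=\sum_{N/16<n\le N}c_n\xi^n
\]
converge to $b$ in $C^\infty([0,1])$; see~\cite[Ch.~1]{Lor}. Low powers are absent because $b=0$ on $[0,\frac1{16}]$, and $\sum|c_n|\le3^N|b|_{C^0}$. For these $n$, consider the harmonic functions
\[
\phi_n+i\psi_n=\frac{(x_1+ix_2)^n}{|x|^{2n+d-2}},\qquad x\ne0 .
\]
Their gradients have zero flux through spheres, and $d\phi_n\wedge d\psi_n=\frac n2\,d(|x|^{4-2d}\xi^n)\wedge d\theta$. Thus
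\begin{equation}\label{Msum}
\sum_n\frac{2c_n}n(\nabla\psi_n\otimes\nabla\phi_n-\nabla\phi_n\otimes\nabla\psi_n)
\end{equation}
is the matrix $M$ with $b_N$ in place of $b$. It converges to $M$, with all derivatives, locally uniformly on $\{|x|\ge1\}$. This includes the axis $\rho=0$, because $\xi\nabla\theta$ is smooth there and $\xi^{-2}b_N\to\xi^{-2}b$ in $C^\infty([0,1])$.

Cut off $\frac{2c_n}n\nabla\phi_n$ and $\nabla\psi_n$ across the shells $\frac12<|x|<1$ and $\frac K2<|x|<K$, keeping them unchanged in between. Call the resulting solenoidal fields $P_n$ and $Q_n$. Each is the sum of a smooth gradient, a field supported in $\overline\Ball_1$, and an error $E$ caused by the outer cut-off. For $N\ge N_0(K)$,
\begin{equation}\label{PQ}
|P_n|_{C^7}+|Q_n|_{C^7}\le C_0^N,\qquad|E|_{C^7}\le C_0^NK^{-N/16}.
\end{equation}
In this proof $C_0$ and $C_1$ denote constants larger than $1$ and \emph{independent of $K$ and $N$}. Prefactors depending on $K$ are absorbed by taking $N\ge N_0(K)$.

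Let $M_N=\sum_n(Q_n\otimes P_n-P_n\otimes Q_n)$ and $R_N=-\diver((1-\chi)M_N)$. The field $R_N$ is solenoidal and supported in $\overline\Ball_2$. If $K$ is large, \eqref{Msum} and \eqref{PQ} give
\[
X_N:=R_N+\sum_n\big((P_n\cdot\nabla)Q_n-(Q_n\cdot\nabla)P_n\big)=\diver(\chi M_N)\longrightarrow X\quad\text{in }C^3 .
\]

\emph{Step 3: commutators.} For each $n$ in turn, follow the flows of $P_n,Q_n,-P_n,-Q_n$, each for a time $h$. Then follow the flow of $hR_N$ for a time $h$. Let $\Theta$ be the map produced by this cycle. After increasing $C_0$, Taylor's formula gives, for $hC_0^N\le1$,
\[
|\Theta-\id-h^2X_N|_{C^3}\le h^3C_0^N,
\]
and all intermediate maps of the cycle are within $hC_0^N$ of $\id$ in $C^3$.

Take $h^{-1}=\lceil2C_0\rceil^N$ and repeat the cycle $h^{-2}$ times. We have $\Theta=\id+h^2(X+o(1))$ in $C^3$. By the chain rule and the discrete Gronwall lemma, all maps encountered stay at bounded $C^3$ distance from $\id$, and the last one converges uniformly to the time-one map of $X$. Their inverses obey such a bound too, since the maps preserve volume.

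\emph{Step 4: time scales.} Run these at most $(4N+1)h^{-2}$ flows in equal subintervals of $[0,\varepsilon/3]$, using rescalings of a fixed compactly supported smooth time profile. Set $U=0$ on the middle third and $U(t)=-U(\varepsilon-t)$ on the last third. Then (ii) and the assertions on $\Phi$ in (i) hold for large $N$. By \eqref{PQ}, $U$ has a decomposition as in (iii), with
\[
|U|_{C^2}\le\varepsilon^{-1}C_1^N,\qquad|E_0|_{C^2}+|\partial_tE_0|_{C^0}\le\varepsilon^{-2}C_1^NK^{-N/16}.
\]
It remains to take $K\ge C_1^{96}$ and $\varepsilon=C_1^{-N}$.
\end{proof}

\subsection{A localized Helmholtz projection}

\begin{lemma}\label{L:proj}
There is $K'>K$ such that, for every small $\varepsilon$, there exist linear operators $\cH,\cJ,\cE$ on the $L^2$ fields $k$ supported in $\overline\Ball_K$, with
\[
\cH k=k+\nabla q+\cJ k+\cE k\quad\text{on }\R^d\quad\text{for some }q .
\]
The field $\cH k$ is solenoidal and supported in $\overline\Ball_{K'}$, the field $\cJ k$ is supported in $\Ball_1$, and
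\[
|\cH k|_{W^{j,2}}+|\cJ k|_{W^{j,2}}\le C\varepsilon^{-1/8}|k|_{W^{j,2}}\quad(j=0,1,2),\qquad|\cE k|_{C^2}\le C\varepsilon^3|k|_{L^2}.
\]
\end{lemma}
\begin{proof}
Take $0\le\chi\in C_c^\infty(\Ball_1)$ equal to $1$ on $\Ball_{1/2}$. Let $p$ be the vector polynomial of degree at most $n$ such that $\int\chi p\cdot p'=\int k\cdot p'$ for all such polynomials $p'$. Set $\cJ k=-\chi p$. We use the elementary growth bound $|p|_{C^2(\Ball_K)}\le C_K^{n+1}|p|_{L^2(\Ball_{1/2})}$. With $p'=p$, it gives $|\cJ k|_{W^{2,2}}\le CC_2^n|k|_{L^2}$, where $C_2=C_2(K)\ge2$.

Define $q=-\Delta^{-1}\diver(k+\cJ k)$ by the Newtonian kernel. Then $k+\cJ k+\nabla q$ is the Helmholtz projection of $k+\cJ k$ in $\R^d$, and this projection is bounded on each $W^{j,2}$. The moments of $k+\cJ k$ vanish up to order $n$. For large $K'$, Taylor expansion of the analytic kernel therefore gives
\[
|\nabla q|_{C^7(\{|x|\ge K'/2\})}\le C(C_3/K')^n|k|_{L^2},\qquad C_3=C_3(K).
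\]
Obtain $\cH k$ by cutting off $k+\cJ k+\nabla q$ across $\frac{K'}2<|x|<K'$, and let $\cE k$ be the change made. The estimates follow if $K'\ge C_3C_2^{24}$ and $n$ is the least integer with $C_2^n\ge\varepsilon^{-1/8}$.
\end{proof}

\subsection{Velocity jumps outside the control region}

\begin{lemma}\label{L:jump}
Let $\overline\Ball(x_0,K'r)\subset\Omega$ and $|e|=1$. Let $c\in C_c^\infty(\Ball(x_0+3re,\varrho r),\R^d)$ be solenoidal, and put $\bc=(c,0)$. Let $s\in[0,T)$ and $Y_0\in\bV$. Along a sequence $\varepsilon\to0$, there are $L^2$ controls supported in $\Ball(x_0-3re,6r)$ and strong solutions on $[s,s+\varepsilon]$ such that
\[
Y(s)=Y_0,\qquad Y(s+\varepsilon)\to Y_0+\bc\quad\text{in }\bV .
\]
\end{lemma}
\begin{proof}
Transferring Lemmas~\ref{L:flow} and~\ref{L:proj} by a fixed similarity only multiplies their bounds by constants. We may thus write $s=0$, $x_0=0$, $r=1$ and $e=e_1$.

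\emph{Step 1: change of unknown.} Let $\Phi^*m=(\nabla\Phi_t)^\top(m\circ\Phi_t)$ be the pull-back of one-forms, and let $\Phi_*$ be its inverse. Both map gradients to gradients. Let $\cQ(v,m)=(\nabla m-\nabla m^\top)v$, which vanishes when $m$ is a gradient. Write $\equiv$ for equality modulo gradients. Then $(y\cdot\nabla)y\equiv\cQ(y,y)$, and Cartan's formula gives
\begin{equation}\label{cartan}
\partial_tm+\cQ(U,m)\equiv\Phi_*\partial_tw\qquad\text{for }m=\Phi_*w .
\end{equation}

Given $W=(w,\varphi)\in\cW(0,\varepsilon)$, define
\begin{gather*}
m=\Phi_*w,\qquad v=w+\cH(m-w),\qquad y=U+v,\\
J=J_0+\cJ(m-w),\qquad E=E_0+\cE(m-w).
\end{gather*}
This makes sense because $m-w$ is supported in $\overline\Ball_K$. By Lemma~\ref{L:int}, $m-w\in L^2_tW^{2,2}_x\cap W^{1,2}_tL^2_x$. Thus $y-w$ has the same regularity, and it is solenoidal with compact support in $\Omega$. By \eqref{Ak}, $Y=(y,\varphi)\in\cW(0,\varepsilon)$. Moreover $Y=W$ at $t=0$ and $t=\varepsilon$, and $y\equiv m+J+E$.

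Put $\cN=\partial_t-\nu\Delta+\cQ(y,\cdot)$. Let $\eta$ be continuous, equal to $0$ on the first third of $[0,\varepsilon]$, affine on the second, and equal to $1$ on the last. Suppose that $W(0)=Y_0$ and
\begin{equation}\label{Weq}
\dot W+AW+\nu\cP(\Delta-\Phi^*\Delta\Phi_*)w+\cP\Phi^*\big(\cQ(v,m)+\cN E\big)=(\Pi\Phi^*f,\beta^{-1}g)+\dot\eta\,\bc .
\end{equation}
Applying $\Phi_*$ to the first component and using \eqref{cartan}, we find $\cN(m+E)\equiv f+\dot\eta\Phi_*c$. Hence
\[
\partial_ty-\nu\Delta y+(y\cdot\nabla)y\equiv\cN y\equiv f+u,\qquad u:=\dot\eta\,\Phi_*c+\cN J\in L^2((0,\varepsilon)\times\Omega).
\]
By \eqref{Ak}, $AY$ and $AW$ have the same second component. So $Y$ solves \eqref{evol}. By Lemma~\ref{L:flow}(ii), $u$ is supported in $\Ball(-3e_1,1)\cup\overline\Ball_2\subset\Ball(-3e_1,6)$.

\emph{Step 2: solution of \eqref{Weq}.} We seek $W=W^0+R$, where $W^0=\e^{-tA}Y_0+\eta\bc$ and $R(0)=0$. As $\varepsilon\to0$,
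\[
\sup|W^0|_\bV\le C,\qquad\|AW^0\|_{L^2(0,\varepsilon;\bH)}+[W^0]\to0,\qquad\|\dot W^0\|_{L^2(0,\varepsilon;\bH)}\le C\varepsilon^{-1/2}.
\]
The operator $\Lambda=\Phi^*\Delta\Phi_*$ has scalar principal part, with $[a^{ij}]=(\nabla\Phi^\top\nabla\Phi)^{-1}$. By Lemma~\ref{L:flow}(i), it satisfies the hypotheses of Lemma~\ref{L:def} uniformly in $\varepsilon$. In the equation for $R$ the terms $\dot\eta\bc$ cancel. The external forces and the remaining linear terms in $W^0$ tend to zero in $L^2(0,\varepsilon;\bH)$.

It remains to estimate $\cQ(v,m)+\cN E$ in $L^2((0,\varepsilon)\times\Omega)$, for $\|R\|_\cW\le1$. First, by \eqref{bil},
\[
\|\cQ(w,m)\|\le C[W]^2\le o(1)+C\|R\|_\cW^2 .
\]
Second, by Lemmas~\ref{L:int} and~\ref{L:proj},
\[
|\cQ(v-w,m)|_{L^2}\le C|\cH(m-w)|_{L^6}|\nabla m|_{L^3(\Ball_{K'})}\le C\varepsilon^{-1/8}|W|_\bV^{3/2}|AW|_\bH^{1/2},
\]
whose norm in $L^2(0,\varepsilon)$ is $O(\varepsilon^{1/8})$. Third, since $\partial_tm=\Phi_*\partial_tw-(U\cdot\nabla)m-(\nabla U)^\top m$,
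\[
\|\partial_t(m-w)\|+\sup_t|y|_{L^2}\le C\varepsilon^{-2}.
\]
The bounds on $E_0$ and $\cE$ then give $\|\cN E\|=O(\varepsilon)$.

All these terms are polynomial of degree at most two in $R$. The same estimates show that their Lipschitz constant on the ball $\|R\|_\cW\le a\le1$ is at most $o(1)+Ca$. For each small fixed $a$, Lemma~\ref{L:def} and the contraction principle give a solution in this ball once $\varepsilon$ is small. Thus $\|R\|_\cW\to0$, and $Y(\varepsilon)=\e^{-\varepsilon A}Y_0+\bc+R(\varepsilon)\to Y_0+\bc$.
\end{proof}

\subsection{Proof of Theorem~\ref{T:appgen}}\label{sS:app}
For a closed subspace $\cU\subset H$, let $\mathcal R_\cU(s,t,Y_0)$ be the closure in $\bV$ of the set of values $Y(t)$ of strong solutions with $Y(s)=Y_0$ and $\Pi u\in L^2(s,t;\cU)$. Let $\cU_0$ be the closure of $\Pi L^2(\omega,\R^d)$. By Lemma~\ref{L:cauchy}, it suffices to prove that $\mathcal R_{\cU_0}(s,t,Y_0)=\bV$.

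Call $\cU\supset\cU_0$ \emph{admissible} if $\mathcal R_\cU=\mathcal R_{\cU_0}$ for all $(s,t,Y_0)$. The closure of the union of a chain of admissible spaces is admissible, because controls can be approximated by step functions with values in the union. By Zorn's lemma there is a maximal admissible space $\cU$.

Let $O\supset\omega$ be the largest open subset of $\Omega$ on which all elements of $\cU^\perp\subset H$ vanish. Then $\Pi L^2(O,\R^d)\subset\cU$.

\emph{Step 1: $O=\Omega$.} Otherwise, since $\Omega$ is connected, there is $x_*\in\Omega\cap\partial O$. Choose $x_-\in O$ close to $x_*$. Let $x_+$ be a point of $\partial O$ nearest to $x_-$, and write $x_\pm=x_0\pm3re$ with $|e|=1$. Then $\Ball(x_-,6r)\subset O$ and $6r\le|x_--x_*|$. We can therefore arrange that $\overline\Ball(x_0,K'r)\subset\Omega$.

Let $c\in C_c^\infty(\Ball(x_+,\varrho r),\R^d)$ be solenoidal. We claim that $\cU+\R c$ is admissible. Let $Y$ be strong on $[s,t]$ with control $u+\dot\eta c$, where $u\in L^2(s,t;\cU)$, $\eta\in W^{1,2}(s,t)$ and $\eta(s)=0$. Take a step function $\eta_1$, vanishing near $s$, such that $\zeta=\eta_1-\eta$ is uniformly small. Let $L$ be the linearization at $Y$. The contraction used in Lemma~\ref{L:cauchy} gives a small solution $W\in\cW(s,t)$ of
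\[
\dot W+(A+L)(W+\zeta\bc)+B(W+\zeta\bc,W+\zeta\bc)=0,\qquad W(s)=0 .
\]
The function $Y+W+\zeta\bc$ is uniformly close to $Y$ in $\bV$. It is a strong solution with control $u$, except at finitely many times in $(s,t)$, where it jumps by multiples of $\bc$.

Replace the first jump by a short transition from Lemma~\ref{L:jump}, whose control is supported in $O$. By continuity in time and Lemma~\ref{L:cauchy}, the later evolution changes arbitrarily little. Removing the jumps one after another proves the claim.

By maximality, $c\in\cU$. Hence every $z\in\cU^\perp$ is curl-free in $\Ball(x_+,\varrho r)$. Being solenoidal, it is harmonic there. It vanishes on the part of this ball that lies in $O$, so it vanishes on the whole ball. This contradicts $x_+\notin O$. Thus $O=\Omega$, that is, $\cU=H$.

\emph{Step 2: $\mathcal R_H=\bV$.} Given $Y_1\in\bV$, join $Y_0$ to $Y_1$ by a path in $\cW(s,t)$. For instance, glue $\e^{-(\cdot-s)A}Y_0$ and $\e^{-(t-\cdot)A}Y_1$ with a cut-off in time. This path solves
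\[
\dot Y+AY+B(Y,Y)=F+(u,\gamma)
\]
for some $(u,\gamma)\in L^2(s,t;\bH)$. By Lemma~\ref{L:cauchy}, after an arbitrarily small change of the endpoint, we may assume that $\gamma$ is smooth and compactly supported in time.

Let $\ell$ be a smooth function with $\ell=0$ and $\nabla\ell=\bn$ on $\Gamma$. Let $\psi$ be a smooth extension of $-\beta\gamma/\nu$, compactly supported in time, and set
\[
k=\diver\big(\tfrac12\ell^2(\psi\otimes\nabla\ell-\nabla\ell\otimes\psi)\big).
\]
This field is solenoidal. On $\Gamma$ we have $k=0$ and $\nabla k=\psi\otimes\bn$, so $\fL k=\psi$. By \eqref{Ak}, the path $Y+(k,0)$ requires no additional wall force. It has the same endpoints as $Y$, and the proof is complete.\qed

\section{Observability of the linearized system}\label{S:obs}
Let $\widehat y$ be a bounded velocity field and put $S[z]=\nabla z+\nabla z^\top$. Integration by parts gives $(LW,Z)_\bH=-(w,S[z]\widehat y)_{L^2}$. The adjoint of \eqref{lin} is therefore
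\begin{equation}\label{adj}
-\dot Z+AZ=\cP(S[z]\widehat y).
\end{equation}
On intervals of length at most one, its solutions satisfy
\begin{equation}\label{energy}
|Z(t)|_\bH^2+\int_t^{t'}|Z|_\bV^2\le C|Z(t')|_\bH^2,\qquad t\le t',
\end{equation}
and the same estimate holds forward in time for \eqref{lin} with $G=0$.

\begin{theorem}\label{T:obs}
Let Assumption~\ref{ass} hold with $\sigma>1$,and let $0<\delta<\sigma-1$. There are $C$ and $\tau_*$, depending on $\widehat y$ only through its $L^\infty$ bound, with the following property. If $\tau\ge\tau_*$ and $3\tau^{-1-\delta}\le h\le1$, every solution $Z\in\cW(0,h)$ of \eqref{adj} satisfies
\[
|Z(0)|_\bH\le\e^{C\tau}\Big(\|z\|_{L^2((0,h)\times\omega)}+\e^{-h\tau^{1+\delta}/3}|Z(h)|_\bH\Big).
\]
\end{theorem}

The proof is in Section~\ref{sS:obs}. We may assume that $\omega\Subset\Omega$ is a ball.

\subsection{Auxiliary inequalities}
Let $\Omega_\ell=\{x\in\Omega\mid\dist(x,\Gamma)>\ell\}$.

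\begin{lemma}\label{L:layer}
If Assumption~\ref{ass} holds with $\sigma>1$, then, for small $\ell>0$ and $Z\in\D(A)$,
\[
|Z|_\bH\le C\ell^{-1/2}|z|_{L^2(\Omega_\ell)}+C\ell^\sigma|AZ|_\bH .
\]
\end{lemma}
\begin{proof}
For small $r$, let $v(r)\in L^2(\Gamma,\R^d)$ be the function $x\mapsto z(x-r\bn(x))$. Then
\[
v\in W^{\sigma+1/2,2}((0,r_0);L^2(\Gamma))\subset C^{1,\sigma-1}([0,r_0];L^2(\Gamma)),
\]
with norm at most $C|AZ|_\bH$. Estimating a second difference, we get
\[
|v(r)|\le2|v(r+a)|+|v(r+2a)|+Ca^\sigma|AZ|_\bH .
\]
Averaging over $a\in[\ell,2\ell]$ bounds $\sup_{0\le r\le\ell}|v(r)|$ by the right-hand side in the statement. This controls both the trace of $z$ and its norm on $\Omega\setminus\Omega_\ell$.
\end{proof}

Fix a ball $\omega_0\Subset\omega$. There is a smooth function $\psi$, positive in $\Omega$ and zero on $\Gamma$, with $\nabla\psi\ne0$ on $\overline\Omega\setminus\omega_0$; see~\cite[Ch.~I, Lem.~1.1]{FI}. Set
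\[
\phi=\tau(\e^{\lambda\psi}-1),\qquad\kappa=\tau\lambda\e^{\lambda\psi},\qquad|v|_\phi=|\e^\phi v|_{L^2}.
\]
The next estimate is of a classical type~\cite{FI,IPY}. We include its proof because the dependence on $\lambda$ matters.

\begin{lemma}\label{L:carl}
There are $C$ and $\lambda_0$ such that the following holds for $\lambda\ge\lambda_0$, $\tau\ge\tau_0(\lambda)$, $a\in\{0,\frac12\}$ and $\eta\in\R$. If $v\in W^{1,2}$ and $G_0,G_1\in L^2$ are supported in $\overline\Omega\setminus\omega_0$, and $(\Delta+i\eta)v=G_0+\diver G_1$ in $\R^d$, then
\[
\lambda^{1/2}\big(|\kappa^{a+1/2}v|_\phi+|\kappa^{a-1/2}\nabla v|_\phi\big)\le C\big(|\kappa^{a-1}G_0|_\phi+|\kappa^aG_1|_\phi\big).
\]
\end{lemma}
\begin{proof}
Extend $\psi$ to a bounded neighborhood $\mathcal O$ of $\overline\Omega\setminus\omega_0$ on which $|\nabla\psi|\ge c>0$. Suppose first that $v\in W^{2,2}$ has compact support in $\mathcal O$, and put $q=\e^\phi v$. The conjugated operator has symmetric part $P=\Delta+|\nabla\phi|^2$ and skew part $-2\nabla\phi\cdot\nabla-\Delta\phi+i\eta$. Computing their commutator gives
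\[
|(\Delta+i\eta)v|_\phi^2\ge|Pq|_{L^2}^2+\int4\phi''(\nabla q,\nabla\overline q)+\big(4\phi''(\nabla\phi,\nabla\phi)-\Delta^2\phi\big)|q|^2 .
\]
Here $\nabla\phi=\kappa\nabla\psi$ and $\phi''=\kappa(\lambda\nabla\psi\otimes\nabla\psi+\psi'')$. For large $\lambda$, and then large $\tau$, the integral is at least $c\lambda\int\kappa^3|q|^2-C\int\kappa|\nabla q|^2$. Pairing $Pq$ with $\kappa q$ gives
\[
\int\kappa|\nabla q|^2\le C\int\kappa^3|q|^2+\int\kappa^{-1}|Pq|^2 .
\]
Since $\kappa\ge\lambda$ for large $\tau$, we obtain
\begin{equation}\label{carl2}
\lambda^{1/2}\big(|\kappa^{b+3/2}v|_\phi+|\kappa^{b+1/2}\nabla v|_\phi\big)\le C|\kappa^b(\Delta+i\eta)v|_\phi
\end{equation}
with $b=0$. For $b=a-1$, apply this to $\kappa^bv$. The commutator is $O(\kappa^b(\lambda|\nabla v|+\lambda^2|v|))$, which is absorbed for large $\tau$.

In the general case, let $v_1\in W_0^{1,2}(\mathcal O)$ solve $(\Delta+i\eta-M\kappa^2)v_1=G_0+\diver G_1$. Test with $\e^{2\phi}\kappa^{2a}\overline v_1$ and take real parts. For a large $M$ depending only on $\psi$, this gives
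\[
|\kappa^{a+1}v_1|_\phi+|\kappa^a\nabla v_1|_\phi\le C\big(|\kappa^{a-1}G_0|_\phi+|\kappa^aG_1|_\phi\big).
\]
Take $\chi\in C_c^\infty(\mathcal O)$ equal to $1$ near $\overline\Omega\setminus\omega_0$. As $\lambda\le\kappa$, the function $\chi v_1$ satisfies the desired bound. So does $v-\chi v_1$, by \eqref{carl2}, because
\[
(\Delta+i\eta)(v-\chi v_1)=-M\kappa^2\chi v_1-[\Delta,\chi]v_1 .\qedhere
\]
\end{proof}

Since the weight does not depend on time, Plancherel's theorem gives the same estimate for $\partial_t+\nu\Delta$, in norms integrated over $t\in\R$.

\subsection{Proof of Theorem~\ref{T:obs}}\label{sS:obs}
Choose $\gamma$ with $(1+\delta)/\sigma<\gamma<1$, and put $\mu=\tau^{1+\delta}$ and $\ell=\tau^{-\gamma}$. Then
\begin{equation}\label{scales}
\mu\le\tau^{3/2},\qquad\tau\ell=\tau^{1-\gamma}\to\infty,\qquad\mu\ell^\sigma\to0\qquad\text{as }\tau\to\infty .
\end{equation}
Below, $\|\cdot\|_X$ denotes the norm of $L^2(0,h;X)$, and $\|\cdot\|_\phi$ has the analogous meaning.

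\emph{Step 1: cut-off in time.} Let $\epsilon=(\e^{\mu h/3}-1)^{-1}\le2\e^{-\mu h/3}$ and
\[
\rho(t)=\min\{1,\ \epsilon(\e^{\mu t}-1),\ \epsilon(\e^{\mu(h-t)}-1)\}.
\]
This function vanishes at $0$ and $h$, equals $1$ on the middle third, and satisfies $|\dot\rho|\le\mu(\rho+\epsilon)$. The function $\widetilde Z=\rho Z$ solves \eqref{adj} with the additional source $-\dot\rho Z$. Test with $A\widetilde Z$, and use $|\widetilde Z|_\bV^2\le|\widetilde Z|_\bH|A\widetilde Z|_\bH$ and \eqref{energy}. We find
\begin{equation}\label{maxreg}
\|A\widetilde Z\|_\bH\le C\mu\big(\|\widetilde Z\|_\bH+\epsilon|Z(h)|_\bH\big).
\end{equation}

\emph{Step 2: interior estimate.} Write $\curl z=\nabla z-\nabla z^\top$ and $\zeta=\curl\widetilde z$. After extension by zero in time,
\begin{equation}\label{vort}
(\partial_t+\nu\Delta)\zeta=\dot\rho\curl z-\curl(S[\widetilde z]\widehat y),\qquad\Delta\widetilde z=\diver\zeta .
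\end{equation}
Take a cut-off $\chi(x)$ that vanishes near $\overline\omega_0$ and on $\{\psi\le1/\tau\}$, and equals $1$ outside $\omega\cup\{\psi\le2/\tau\}$, with $|\nabla^j\chi|\le C\tau^j$ for $j\le2$. On the strip $\{\psi\le2/\tau\}$ we have $\phi\le4\lambda$ for large $\tau$.

Apply Lemma~\ref{L:carl} to $\chi\zeta$ with $a=0$ and to $\chi\widetilde z$ with $a=\frac12$. Write the commutators as $[\Delta,\chi]v=2\diver(v\nabla\chi)-v\Delta\chi$. The term $\chi\dot\rho\curl z$ is placed in $G_0$; it is bounded pointwise by $\mu|\chi\zeta|+C\mu\epsilon|\nabla z|$. The other sources in \eqref{vort} are kept in divergence form. We obtain
\begin{align*}
\lambda^{1/2}\|\kappa^{1/2}\chi\zeta\|_\phi&\le C\|\nabla(\chi\widetilde z)\|_\phi+C\mu\|\kappa^{-1}\chi\zeta\|_\phi+\mathsf r,\\
\lambda^{1/2}\big(\|\kappa\chi\widetilde z\|_\phi+\|\nabla(\chi\widetilde z)\|_\phi\big)&\le C\|\kappa^{1/2}\chi\zeta\|_\phi+\mathsf r,
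\end{align*}
with $C$ independent of $\lambda$. All terms containing $\epsilon$ or derivatives of $\chi$ are included in
\[
\mathsf r=C_\lambda\tau^2\|\widetilde z\|_{W^{1,2}(\Omega)}+\e^{C_\lambda\tau}\big(\|\widetilde z\|_{W^{1,2}(\omega)}+\epsilon|Z(h)|_\bH\big).
\]
By \eqref{scales}, $\mu\kappa^{-1}\le\kappa^{1/2}$ on $\Omega$. Adding the two inequalities and fixing $\lambda$ large, we get $\|\chi\widetilde z\|_\phi\le\mathsf r$.

On $\Omega_\ell\setminus\omega$ we have $\psi\ge c\ell$. Hence $\chi=1$ and $\phi\ge c\tau^{1-\gamma}$ there, and
\begin{equation}\label{interior}
\|\widetilde z\|_{L^2(\Omega_\ell)}\le C\tau^2\e^{-c\tau^{1-\gamma}}\|A\widetilde Z\|_\bH+\e^{C\tau}\big(\|\widetilde z\|_{W^{1,2}(\omega)}+\epsilon|Z(h)|_\bH\big).
\end{equation}

\emph{Step 3: recovery of the wall velocity.} By interpolation and Lemma~\ref{L:int},
\[
\|\widetilde z\|_{W^{1,2}(\omega)}\le b\|A\widetilde Z\|_\bH+Cb^{-1}\|z\|_{L^2(\omega)},\qquad0<b\le1 .
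\]
Use this in \eqref{interior} with $b=\e^{-(C+1)\tau}$, and insert the result in Lemma~\ref{L:layer}. For large $\tau$, and with a new constant,
\[
\|\widetilde Z\|_\bH\le C\ell^\sigma\|A\widetilde Z\|_\bH+\e^{C\tau}\big(\|z\|_{L^2(\omega)}+\epsilon|Z(h)|_\bH\big).
\]
By \eqref{maxreg} and $\mu\ell^\sigma\to0$, the first term on the right can be absorbed. Finally, \eqref{energy} gives $|Z(0)|_\bH\le Ch^{-1/2}\|\widetilde Z\|_\bH$, and $h^{-1}\le\mu$.\qed

\section{Controllability}\label{S:con}
We now prove the results of Section~\ref{S:res}. Assumption~\ref{ass} is supplied by Lemma~\ref{L:sat} below. In particular, Theorem~\ref{T:app} is a case of Theorem~\ref{T:appgen}.

\begin{proof}[Proof of Theorem~\ref{T:loc}]
We iterate on shrinking intervals, following~\cite{LR} and, for the nonlinear term, the approach of~\cite{Xia}. Let $h=M\tau^{-\delta}$, with $M\ge3$ to be fixed, and let $[s,s+2h]\subset[0,T]$. For \eqref{lin} with $G=\cP u$ we have
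\[
(W(s+h),Z(s+h))_\bH=(W_0,Z(s))_\bH+\int_s^{s+h}(u,z)_{L^2(\omega)} .
\]
By Theorem~\ref{T:obs}, $(W_0,Z(s))_\bH$ is a bounded functional of the pair $(z|_\omega,\e^{-M\tau/3}Z(s+h))$. The Hahn--Banach and Riesz theorems therefore give a control on $(s,s+h)\times\omega$ with
\[
\|u\|_{L^2}\le\e^{C\tau}|W_0|_\bH,\qquad|W(s+h)|_\bH\le\e^{C\tau-M\tau/3}|W_0|_\bH .
\]
Put $u=0$ on $[s+h,s+2h]$. The forward energy estimate gives a time in this interval at which $|W|_\bV\le Ch^{-1/2}|W(s+h)|_\bH$. By Lemma~\ref{L:cauchy}, such a bound also holds at time $s+2h$.

Now use this control in the nonlinear equation for $W=Y-\widehat Y$. By Lemma~\ref{L:cauchy}, there is $C_*\ge1$, independent of $M$ and $\tau$, such that $|W_0|_\bV\le\e^{-C_*\tau}$ implies
\[
\|u\|_{L^2}+\|W\|_\cW\le\e^{C_*\tau}|W_0|_\bV,\qquad|W(s+2h)|_\bV\le\e^{C_*\tau}\big(\e^{-M\tau/3}+|W_0|_\bV\big)|W_0|_\bV .
\]
Fix $M=12C_*$. If $|W_0|_\bV\le\e^{-4C_*\tau}$, then
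\[
|W(s+2h)|_\bV\le\e^{-2C_*\tau}|W_0|_\bV\le\e^{-4C_*(3\tau/2)} .
\]
The step can thus be repeated on consecutive intervals, with $\tau_j=(3/2)^j\tau_0$. Their total length $2M\sum_j\tau_j^{-\delta}$ is at most $T$ if $\tau_0=CT^{-1/\delta}$ with $C$ large. The bounds for $\|u\|_{L^2}+\|W\|_\cW$ decrease by at least a factor of two at each step. Hence the concatenated solution is strong and reaches zero, and $\|u\|_{L^2}\le2\e^{C_*\tau_0}|W(0)|_\bV$. Afterwards we take $u=0$ and $W=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Decreasing $\sigma$ if necessary, we may assume $\sigma\le\frac32$. Follow an uncontrolled Leray--Hopf solution from $Y_0$ up to a time $t_0<T$ at which it belongs to $\bV$. If $Y_0\in\bV$, take $t_0=0$.

At almost every time in $(t_0,T)$, the target belongs to $\bV$ and satisfies the energy inequality from that time on. By Lemma~\ref{L:cauchy}, weak--strong uniqueness and Lemma~\ref{L:bdd}, it is strong with bounded velocity on some interval $[t_1,t_2]\subset(t_0,T)$ of length at most one.

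Theorem~\ref{T:loc} gives a neighborhood of $\widehat Y(t_1)$ in $\bV$ from which $\widehat Y(t_2)$ is reached exactly. By Theorem~\ref{T:appgen}, a strong controlled solution on $[t_0,t_1]$ leads from $Y(t_0)$ into this neighborhood. After $t_2$ we set $u=0$ and $Y=\widehat Y$. Strong solutions satisfy the energy equality, so the concatenation is a Leray--Hopf solution. It is strong if $Y_0\in\bV$ and $\widehat Y$ is strong.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:sharp}]
The operator $A$ commutes with the rotations of the $(x_1,x_2)$-plane. Consider the subspace of the complexification of $\bH$ on which they act by the character $\e^{in\theta}$. Let $\gamma_n$ be the lowest eigenvalue of $A$ on this subspace.

The surface gradient $\varphi$ of $(x_1+ix_2)^n$ is an eigenfield of $\Delta_\partial$, with eigenvalue $n(n+d-2)$. Its stationary Stokes extension has the same symmetry, and its squared $W^{1,2}$ norm is at most $C|\varphi|_{W^{1/2,2}_\Gamma}^2\le Cn|\varphi|^2_{L^2_\Gamma}$. The Rayleigh quotient gives
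\[
\gamma_n\le C(n+n^\sigma)=o(n^2).
\]
Taking a real or imaginary part, we obtain a real eigenfunction $Z_n$ with $|Z_n|_\bH=1$. The Cartesian components of $z_n$ contain only spherical harmonics of degree $l\ge n-1$.

Choose $r_1<r_2<1$ with $\omega\subset\Ball_{r_1}$. We have $-\nu\Delta z_n+\nabla\pi=\gamma_nz_n$, where $\pi$ is harmonic and $|\pi|_{L^2}\le C\gamma_n$. Thus $z_n$ is the sum of the two fields $\gamma_n^{-1}\nabla\pi$ and $-\nu\gamma_n^{-1}\Delta z_n$. Both are bounded in $L^2(\Ball_{r_2})$ and contain only degrees $l\ge n-1$. They solve $(\Delta+k^2)v=0$ with $k^2=0$ and $k^2=\gamma_n/\nu$, respectively.

For a nonzero radial coefficient $R$ of degree $l$, the function $q=rR'/R$ satisfies
\[
q(0)=l,\qquad rq'=l(l+d-2)-k^2r^2-q(q+d-2).
\]
For large $n$ the right-hand side is positive at $q=n/2$. So $q>n/2$ on $(0,1)$, and $|R(ar)|\le a^{n/2}|R(r)|$ for $0<a<1$. Summing over the harmonics, with $a=r_1/r_2$, gives $|z_n|_{L^2(\omega)}\le C\e^{-cn}$.

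Suppose that, for all small $\epsilon>0$, the state $\epsilon Z_n$ is steered to zero with $\|u\|_{L^2}\le C'\epsilon\gamma_n^{1/2}$. The energy inequality gives $\int_0^T|Y|_\bV^2=O(\epsilon^2)$. Testing \eqref{evol} with $\e^{-\gamma_n(T-t)}Z_n$, we find, for $T\le1$,
\[
\epsilon\e^{-\gamma_nT}\le CC'\epsilon\gamma_n^{1/2}\e^{-cn}+O(\epsilon^2).
\]
Dividing by $\epsilon$ and letting $\epsilon\to0$ yields, for all large $n$,
\[
\mathcal C(T)\ge cn^{-1}\exp\big(cn-CT(n+n^\sigma)\big).
\]
If $\sigma\le1$ and $T$ is small, let $n\to\infty$. If $\sigma>1$, take $n$ to be the integer part of a small fixed multiple of $T^{-1/(\sigma-1)}$.
\end{proof}

\section{Satisfiability of the assumptions}\label{S:sat}

\subsection{Satisfiability of Assumption~\ref{ass}}

\begin{lemma}\label{L:sat}
If \eqref{order} holds with $1<\sigma\le\frac32$, then Assumption~\ref{ass} holds with the same $\sigma$. If $\fD=\alpha>0$, it holds with $\sigma=1$.
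\end{lemma}
\begin{proof}
Let $\cS\varphi$ solve the homogeneous stationary Stokes system with tangential Dirichlet datum $\varphi$. By the $W^{1,2}$ and $W^{2,2}$ theory~\cite[Ch.~1]{Tem} and interpolation, $\cS\colon W^{s,2}_\Gamma\to W^{s+1/2,2}(\Omega)$ is bounded for $\frac12\le s\le\frac32$.

By \eqref{a0}, $\fa_0(\cS\varphi,z)$ depends only on the trace of $z\in V$. It defines a nonnegative symmetric operator $\cT\colon W^{1/2,2}_\Gamma\to W^{-1/2,2}_\Gamma$. By the Green formula, $\cT=\fL\cS$ maps $W^{3/2,2}_\Gamma$ into $W^{1/2,2}_\Gamma$. By interpolation, it maps $W^{1,2}_\Gamma$ into $L^2_\Gamma$.

Under \eqref{order}, $\cT$ is therefore $\fD$-bounded with relative bound zero. By the Kato--Rellich theorem, $\fD+\nu\cT$ is self-adjoint on $\D(\fD)$. It is positive definite, so its inverse maps $L^2_\Gamma$ boundedly into $\D(\fD)\subset W^{\sigma,2}_\Gamma$.

If $\fD=\alpha$, then $(\alpha+\nu\cT)^{-1}$ maps $W^{-1/2,2}_\Gamma$ into $W^{1/2,2}_\Gamma$, by the Lax--Milgram lemma. We also use the following regularity theorem~\cite{AR}: a weak solution in $V$ of the homogeneous Stokes system, with tangential Navier stress in $W^{1/2,2}_\Gamma$, belongs to $W^{2,2}$. By \eqref{a0}, the three choices of $\varsigma$ differ by boundary terms of order zero. Hence the inverse maps $W^{1/2,2}_\Gamma$ into $W^{3/2,2}_\Gamma$ and, by interpolation, $L^2_\Gamma$ into $W^{1,2}_\Gamma$.

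In either case, let $(a,b)\in\bH$. Let $y_0\in V\cap W^{2,2}$ solve $-\nu\Pi\Delta y_0=a$ with zero trace, and set
\[
\varphi=(\fD+\nu\cT)^{-1}(\beta b-\nu\fL y_0),\qquad y=y_0+\cS\varphi .
\]
Then $(y,\varphi)\in\bV$, and the Green formula gives $A(y,\varphi)=(a,b)$. The bounds above yield $|y|_{W^{\sigma+1/2,2}}\le C|(a,b)|_\bH$.
\end{proof}

\subsection{Remarks}
Theorem~\ref{T:sharp} excludes controls whose size is proportional to the initial error. It does not exclude exact controllability of the nonlinear system by larger controls when $\fD=\alpha$. That question remains open here.

In Lemma~\ref{L:jump} the boundary condition enters only through $A$, and all corrections are supported away from $\Gamma$. The argument of Section~\ref{S:app} therefore applies to the no-slip Stokes operator as well, with $\bH=H$ and no wall force to remove at the end. For an interior force with all its components, this gives a proof of the approximate controllability in~\cite{noslip,LLWZ} that involves no boundary layer.

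\end{document}
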